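# Causal Effects Without Repetition: A Complete Criterion and Minimax Rates under Crossed Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when causal effects can be learned from one realization of a system whose mechanisms have different symmetries, so that no combination of them need occur twice. Hidden variables are nonparametric, and observed variables may have parents at earlier times and at other sites. Suppose that each observed mechanism, together with the hidden mechanisms feeding it, either recurs often or never recurs. Then the local effects can be learned in almost all cells if and only if no non-recurring mechanism enters the query and the query stays identifiable when all non-recurring mechanisms are confounded with each other. For an $n\times n$ site-by-time panel, the minimax mean squared error is then of exact order $n^{-\ell/(\ell+1)}$, where $\ell$ is the number of confounding edges separating site-varying from time-varying mechanisms in the query graph. No rank or smoothness assumption is made.

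## 1 Introduction

Statistical knowledge is usually traced back to seeing the same thing many times. Rabel and Runge [1] turn this idea into a theory of causal identification for non-IID data. Each mechanism is invariant under its own symmetry group. A confounded compound of mechanisms is invariant under the intersection of these groups, and is learned from its exact recurrences [1, Rmk. 4.4, Thm. 1].

This intersection is easily trivial. If one mechanism differs between sites and another changes over time, then each pair of them meets in a single cell of the site-by-time panel. If the two share a hidden cause, there is one data point for the compound.

This paper determines what can be learned in such situations. Table 1 shows the answer for variants of [1, Example 4.1].

| Structure of one cell | Minimax error |
|---|---|
| $X\to Z^s\to Y^t$ | $n^{-1}$ |
| $X\to Z^s\to Y^t$, with $Z\leftrightarrow Y$ | $n^{-1/2}$ |
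| $X\to Z^s\to Z'\to Y^t$, with $Z\leftrightarrow Z'\leftrightarrow Y$ | $n^{-2/3}$ |
| $X\to Z^s\to Y^t$, with $Z$ hidden | does not tend to $0$ |
| $Z^{st}\to X\to Y^t$, with $Z\leftrightarrow Y$ | $n^{-1}$ |
| $Z^{st}\to X^{st}\to Y^t$, with $Z\leftrightarrow Y$ | does not tend to $0$ |

*Table 1: Order of the mean squared error for the effects $P_{s,t}(Y\mid\mathrm{do}(X))$ in an $n\times n$ panel with one observation per cell. Superscripts show whether a mechanism varies by site, by time or by both. Each $\leftrightarrow$ is a separate hidden common cause with an invariant mechanism.*

### 1.1 Hidden Mediators and Hidden Causes

A hidden mediator can record its site and hand the record to a time-varying mechanism, which can then behave arbitrarily in every cell. A hidden common cause passes nothing from one child to another. Symmetries therefore have to be intersected only along directed hidden paths, and not over a whole c-component.

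A hidden common cause also acts as an integral operator between its children. A chain of confounders is a product of such operators, and its singular values decay faster the longer the chain is. Distance in the causal graph thus plays the part of smoothness.

### 1.2 Forecasts in Place of Estimates

An identification formula takes the observational law of a cell as input. If some mechanism never recurs, this law cannot be estimated. We insert a sequential forecast instead. The forecast may be wrong in every cell, provided that its errors cancel against a suitable family of tests. Our main lemma shows that this cancellation survives the marginalizations and divisions of the ID algorithm.

### 1.3 Contributions and Content

**The main contribution is a complete graphical criterion for learning causal effects under crossed symmetries (Thm. 3), together with the exact minimax rate for panels (Thm. 4).** For arbitrary patterns of mechanism sharing, Thm. 2 bounds the minimax risk from both sides by the metric entropy of the c-components of the query.

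§2 fixes the model, §3 treats computation with kernels, §4 their extraction from data, and §5 queries. All proofs are in the appendix.

The guarantees concern almost all cells. For one prescribed cell, exact repetition is necessary (Prop. 5.1). The conjectures of [1] use a notion of identifiability defined through exact repetition, so our results do not decide them. They show that considerably more can be learned than that notion admits.

### 1.4 Related Literature

We use the c-component factorization of Tian and Pearl [2] and the hedges that make it complete for IID data [3, 4]. Our lower bounds adapt the parity construction of [3]. Transportability [5] and relational causal models [6] take source distributions as given, whereas here each source is sampled once. Treating the index of a data point as a common cause of all changing mechanisms goes back to causal discovery [7]. Separate site and time contexts appear in [8].

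Panel methods typically assume a low-rank or smooth factor structure [9, 10, 11]. Shi et al. [12] derive the linear structure behind synthetic controls from invariant mechanisms in a particular model. Rates for estimating a directly observed matrix with bounded nuclear norm, max-norm or Schatten quasi-norm are known [13, 14, 15], as are the corresponding entropy bounds [16]. What is new here is that a causal graph determines the spectral decay, and that the resulting rate is attainable through an arbitrary identification formula.

Lemma 4.2 is an application of defensive forecasting [17], with tests of multicalibration type [18]. Calibration has been used for covariate shift and doubly robust inference [19, 20]. The minimum-distance step and the entropy lower bound follow standard patterns [21, 22].

## 2 Models and Observations

### 2.1 Model

We describe symmetries by their orbits, as suggested in [1, §H.5].

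**Definition 2.1 (Template).** A template is a finite DAG with outer nodes $O$, observed nodes $V$ and latent nodes $L$. Outer nodes have no parents. Nodes in $O\cup V$ take values in $\{1,\dots,q\}$. Latent nodes take values in arbitrary, unknown standard Borel spaces.

**Definition 2.2 (Design).** A design consists of cells $J=\{1,\dots,N\}$ with $N\ge2$, a partition $\Pi_u$ of $J$ for each $u\in V\cup L$, and a wiring. Each cell carries a copy of the template. The wiring identifies the outer nodes of a cell with distinct variables, each an observed variable of an earlier cell or an observed initial variable. No variable is wired to more than $\kappa$ cells.

**Definition 2.3 (Model).** A model assigns to each $u\in V\cup L$ and each block of $\Pi_u$ a probability kernel for $u$ given its parents. Initial variables are independent. Cells are generated in order, each with the kernels of the blocks containing it. We write $P_i(z\mid o)$ for the law of the observed nodes of cell $i$ given outer values $o$.

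**Assumption 2.4 (Positivity).** All $P_i(z\mid o)$, and all probabilities of values of initial variables, are at least $\delta>0$.

For the lower bounds we take $q\ge4$ and $\delta\le(16q)^{-|V|}$. The template and design are known, and the data are one realization of all observed variables.

**Definition 2.5 (Query and Risk).** A query is a pair of disjoint sets $X,Y\subset V$ with $Y\ne\emptyset$. Its value in cell $i$ is the vector $\theta_i$ with entries $P_i(Y=y\mid \mathrm{do}(X=x),o)$. The minimax risk is

$$R=\inf_{\hat\theta}\ \sup_{\text{models}}\ \mathbb E\,\frac1N\sum_{i\in J}|\hat\theta_i-\theta_i|^2 .$$

The letters $c$ and $K$ denote positive constants that depend only on the template, the query, $q$, $\delta$ and $\kappa$. They never depend on the design or the latent spaces.

### 2.2 Effective Symmetry

For $v\in V$, consider the directed paths into $v$ whose interior nodes are all latent. Let $\Lambda(v)$ be the set of their starting points in $L$, and $\mathrm{pa}(v)$ the set of their starting points in $O\cup V$. The latent projection $G$ on $V$ has $w\to v$ if $w\in\mathrm{pa}(v)$, and $w\leftrightarrow v$ if $\Lambda(w)\cap\Lambda(v)\neq\emptyset$. A c-component is a connected component for the bidirected edges.

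**Definition 2.6 (Effective Partition).** For $v\in V$, let $\Pi_v^*$ be the common refinement of the partitions $\Pi_u$ with $u\in\{v\}\cup\Lambda(v)$. Put

$$\rho_v=|\Pi_v^*|/N,\qquad \rho_S=\max_{v\in S}\rho_v .$$

The node $v$ is *wild* if $\rho_v=1$, that is, if all blocks of $\Pi^*_v$ are singletons.

**Example 2.7 (Translations).** Let $J$ be a box of side $n$ in $\mathbb Z^d$, and let $\Pi_u$ be given by the cosets of a subgroup $H_u$. Then $\Pi_v^*$ is given by $H_v^*=\bigcap_{u\in\{v\}\cup\Lambda(v)}H_u$. If $H_v^*=0$, then $v$ is wild. Otherwise take $0\neq h\in H_v^*$. Every block contains a cell $i$ with $i+h\notin J$, so $\rho_v\le |h|_1/n$.

Let $D$ be the set of ancestors of $Y$ in $G[V\setminus X]$, including $Y$. We call $G[D]$ the query graph. For $W\subset V$, let $G^W$ be $G$ with a bidirected edge added between any two nodes of $W$.

**Definition 2.8 (Admissibility).** A *hedge* in $G^W$ consists of a c-component $C$ of $G[D]$ and a set $S\supsetneq C$ such that $G^W[S]$ is connected by bidirected edges and every node of $S$ has a directed path to $C$ within $S$. The set $W$ is *admissible* if $W\cap D=\emptyset$ and $G^W$ has no hedge.

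Absence of a hedge is ordinary identifiability in $G^W$, and the ID algorithm checks it in polynomial time [3, 4].

**Definition 2.9 (Panels).** A panel has $m\ge2$ sites, $n\ge2$ times and one cell for each pair $(s,t)$. Each $\Pi_u$ is the trivial partition, or the partition by site, by time or into single cells. The wiring is arbitrary. A node $v\in V$ is *site-varying* or *time-varying* if $\Pi_v^*$ is the partition by site or by time. The *confounding distance* $\ell\in\{1,2,\dots,\infty\}$ is the least length of a bidirected path in $G[D]$ from a site-varying node to a time-varying node.

## 3 Structured Kernels

Functions on $J$ are multiplied pointwise. We write $\langle F,F'\rangle=N^{-1}\sum_iF(i)F'(i)$ and $\|F\|_2^2=\langle F,F\rangle$.

### 3.1 Normal Form

Let $\omega=(\omega_u)_{u\in L}$ be independent uniform variables on $[0,1]$.

**Lemma 3.1 (Normal Form).** *For every model there are kernels $g_v(z_v\mid z_{\mathrm{pa}(v)},\omega_{\Lambda(v)};i)$, constant in $i$ on the blocks of $\Pi_v^*$, such that the functions*

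$$Q_i[S](z,o)=\mathbb E_\omega\prod_{v\in S}g_v(z_v\mid z_{\mathrm{pa}(v)},\omega_{\Lambda(v)};i),\qquad z_O=o,$$

*satisfy $P_i=Q_i[V]$ and*

$$\theta_i=\sum_{z_{D\setminus Y}}\ \prod_{C}Q_i[C].\tag{1}$$

*The product runs over the c-components of $G[D]$. Conversely, every such family $g$ with $Q[V]\ge\delta$ comes from a model.*

**Definition 3.2 (Kernel Classes).** For $S\subset V$, let $\mathcal F_S$ be the set of functions

$$F(i)=\mathbb E_\omega\prod_{v\in S}h_v(\omega_{\Lambda(v)};i),$$

where $|h_v|\le1$ and $h_v$ is constant in $i$ on the blocks of $\Pi_v^*$. Let $E_S(\varepsilon)$ be the logarithm of the least size of an $\varepsilon$-net of $\mathcal F_S$ in $\|\cdot\|_2$.

Thus $Q[S](z,o)\in\mathcal F_S$ for all $z$ and $o$. These classes are small, however large the latent spaces are.

**Lemma 3.3 (Entropy).** *Let $C$ be a c-component of $G[D]$ and $0<\varepsilon\le1$.*

*(a) For every design, $E_C(\varepsilon)\le KN\rho_D\,\varepsilon^{-2}$.*

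*(b) For a panel with no wild node in $D$ and $\ell<\infty$, $E_C(\varepsilon)\le K(m+n)\,\varepsilon^{-2/\ell}$.*

### 3.2 Stable Computation

In the rest of §3 and in §4 we fix an admissible set $W$ and an outer value $o$, which we drop from the notation. Put $T=V\setminus W$.

Let $\mathcal A_0$ be the multiplicative group of functions $\prod_{v\in T}a_v$, where $a_v:J\to\{\pm1\}$ is constant on the blocks of $\Pi_v^*$. Let $\mathcal A$ be its convex hull. Counting and multilinearity give

$$|\mathcal A_0|\le 2^{|V|N\rho_T},\qquad \mathcal F_S\subset\mathcal A\quad\text{for }S\subset T.\tag{2}$$

**Definition 3.4 (Compatible Seminorm).** A seminorm on $\mathbb R^J$ is compatible if

- (N1) $\|aF\|\le\|F\|$ for all $a\in\mathcal A$;
- (N2) $|F|\le F'$ pointwise implies $\|F\|\le\|F'\|$.

Let $\mathcal S_\delta$ be the set of probability vectors on $\{1,\dots,q\}^V$ with all entries at least $\delta$. For $\hat p:J\to\mathcal S_\delta$ and a finite set $\Phi$ of continuous real functions on $\mathcal S_\delta$, define the calibration error

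$$\mathrm{cal}_\Phi=\max_{\varphi\in\Phi,\ z}\big\|\varphi(\hat p)\,\big(P(z)-\hat p(z)\big)\big\|.$$

**Lemma 3.5 (Stable Computation).** *Let $C$ be a c-component of $G[D]$. There are continuous functions $\hat Q_C(z;\cdot)$ on $\mathcal S_\delta$, a finite set $\Phi$ and a constant $K$ such that*

$$\big\|Q[C](z)-\hat Q_C(z;\hat p)\big\|\le K\,\mathrm{cal}_\Phi$$

*for every design, model, configuration $z$, map $\hat p$ and compatible seminorm.*

Nothing here requires $\hat p_i$ to be close to $P_i$. The difficulty is division, since the reciprocal of an element of $\mathcal A$ need not satisfy a bound like (N1). The proof expands the reciprocal to second order. The remainder is dominated by a square, and (N2) applies to it.

## 4 Extraction from Data

Let $M_i$ be the indicator that the outer nodes of cell $i$ take the value $o$. It is known before cell $i$ is generated.

**Definition 4.1 (Tests).** For a finite nonempty set $\mathcal G$ of functions with $\|g\|_2=1$, put

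$$\mathcal T=\{ag,\ a|g| : a\in\mathcal A_0,\ g\in\mathcal G\},\qquad \|F\|_{\mathcal G}=\max_{\tau\in\mathcal T}\langle F,\tau\rangle,\qquad \lambda^2=\rho_T+\frac{\log|\mathcal G|}{N}.$$

This is a seminorm because $-1\in\mathcal A_0$. It satisfies (N1) because $\mathcal A_0$ is a group, and (N2) because $\mathcal T$ is closed under absolute values. Hence $F\mapsto\|MF\|_{\mathcal G}$ is also compatible. Note that $N\lambda^2\ge1$ and $\log|\mathcal T|\le KN\lambda^2$.

**Lemma 4.2 (Calibrated Forecasts).** *For the set $\Phi$ of Lemma 3.5 there are forecasts $\hat p_i\in\mathcal S_\delta$, each computed from the data preceding cell $i$, such that under every model*

$$\mathbb E\max_{\varphi\in\Phi,\ z}\big\|M\varphi(\hat p)\big(P(z)-\hat p(z)\big)\big\|_{\mathcal G}^2\le K\lambda^2 .$$

The cells with $M_i=1$ are chosen by the dynamics of the system. Positivity ensures that they are spread evenly enough.

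**Lemma 4.3 (Coverage).** *Let $\mu=\delta^{|O|}$. The data can be realized jointly with indicators $M_i'\le M_i$ such that $\mathbb E\|M'-\mu\|_{\mathcal G}^2\le K\lambda^2$.*

The estimator forecasts each cell, applies $\hat Q_C$ to the forecasts, and picks an element of $\mathcal F_C$ that the tests can hardly distinguish from the result.

**Theorem 1 (Extraction Without Repetition).** *Let $W$ be admissible and $C$ a c-component of $G[D]$. For all $z$ and $o$ there is an estimator $\hat F\in\mathcal F_C$ such that under every model*

$$\mathbb E\|\hat F-Q[C](z,o)\|_2^2\le K\Big(\rho_{V\setminus W}+\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{E_C(\varepsilon)}N\Big\}\Big).$$

*If $\mathcal F_C$ lies in a linear space of dimension $d$, the infimum may be replaced by $d/N$.*

**Remark 4.4 (Adaptive Mechanisms).** Theorem 1 remains true if the kernels $g_v$ with $v\in W$ are chosen in each cell as functions of the whole past, subject to positivity. Lemma 3.5 holds pathwise, and Lemmas 4.2 and 4.3 use only the conditional law of each cell given the past. This covers adaptive treatment assignment.

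## 5 Queries and Prediction

### 5.1 Arbitrary Designs

Define

$$\varepsilon_*^2=\max_C\ \inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{E_C(\varepsilon)}N\Big\},$$

with the maximum taken over the c-components of $G[D]$. This is the usual entropy bound for estimating their kernels from direct noisy observations.

**Theorem 2 (Minimax Risk).** *For every design,*

$$R\ge c\Big(\rho_D+\frac{\varepsilon_*^2}{\log N}\Big).$$

*For every admissible $W$,*

$$R\le K\big(\rho_{V\setminus W}+\varepsilon_*^2\big),\qquad\text{and}\qquad \varepsilon_*^2\le K\sqrt{\rho_D}.$$

So the mechanisms outside the query graph cost at most the additive term $\rho_{V\setminus W}$, however they are confounded. If $\rho_{V\setminus W}=O(\rho_D)$, the two bounds agree up to the factor $\log N$.

### 5.2 Completeness

**Theorem 3 (Completeness).** *Consider a sequence of designs in which the nodes of $W$ are wild and $\rho_v\to0$ for every other $v\in V$. Then $R\to0$ if and only if $W$ is admissible. In that case $R\le K\sqrt{\rho_{V\setminus W}}$. Otherwise $R\ge c$ for every design in the sequence.*

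By Example 2.7, this decides the question for every assignment of translation symmetries on $\mathbb Z^d$. For IID data all partitions are trivial and $W=\emptyset$, so Theorem 3 reduces to the hedge criterion.

### 5.3 Panels

**Theorem 4 (Exact Rate).** *Consider a panel whose set of wild nodes is admissible. If $\ell<\infty$, then*

$$c\,\min(m,n)^{-\ell/(\ell+1)}\ \le\ R\ \le\ K\,\min(m,n)^{-\ell/(\ell+1)}.$$

*If $\ell=\infty$, then $R\le K/\min(m,n)$. This order is exact if $m=n$ and some node of $D$ is site-varying or time-varying.*

Theorems 3 and 4 give every row of Table 1. In the fourth row, $Y$ is wild and lies in $D$. In the sixth, the added edge $Z\leftrightarrow X$ creates a hedge. The case $\ell=1$ shows that the square root in Theorem 3 cannot be improved.

### 5.4 Relation to Exact Repetition

Small risk means that the effect is accurately estimated in all but a small fraction of cells. The exceptional cells cannot be avoided.

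**Proposition 5.1 (A Prescribed Cell).** *Let $C$ be a c-component of $G[D]$, and let $k$ be the number of cells that share the block of cell $i$ in every $\Pi_v^*$, $v\in C$. Then every estimator of $\theta_i$ has worst-case mean squared error at least $c/k$.*

The joint symmetry of a c-component, on which [1] builds, is therefore necessary for learning about a given cell. For learning about almost all cells, the symmetries of individual nodes suffice.

## 6 Conclusion

Confounded causal effects can be learned even when the compound of mechanisms producing them occurs only once. Ordinary identifiability in an augmented graph decides when this is possible, and in panels a graph distance gives the exact rate.

Several questions remain open. Our latent variables are confined to single cells, and observed variables are finite-valued. Theorem 3 does not cover nodes outside $D$ whose blocks have bounded size greater than one. For panels in which no node of $D$ varies, we do not determine the exact rate. Finally, the estimator uses exponentially many tests, and we make no claim of computational efficiency.

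## Reading Guide

Appendix A is deterministic, and §A.3 contains the central argument. Appendix B proves Theorem 1. Appendix C proves the results of §5. Its lower bounds use nothing from the earlier appendices except Lemma 3.1.

## A Details on Structured Kernels

### A.1 Proof of Lemma 3.1

Any family $g$ satisfies the two identities of [2]:

- (T1) If $S'$ is ancestral in $G[S]$, then $Q[S']=\sum_{z_{S\setminus S'}}Q[S]$.
- (T2) If no bidirected edge joins the disjoint sets $S_0$ and $S_1$, then $Q[S_0\cup S_1]=Q[S_0]\,Q[S_1]$.

For (T1), sum out the nodes of $S\setminus S'$ in reverse topological order. For (T2), note that the two products involve disjoint sets of noises.

Given a model, write each latent $u$ as a measurable function of its parents, its block in $\Pi_u$ and $\omega_u$ [23, Lemma 2.22]. Substitute these functions recursively into the kernel of $v\in V$. The result $g_v$ depends on the cell only through its block in $\Pi^*_v$. Then $P_i=Q_i[V]$, and the law of $V\setminus X$ under $\mathrm{do}(X=x)$ is $Q_i[V\setminus X]$. Now (T1) and (T2) give (1).

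Conversely, let $g$ be given. Let each latent $u$ take as its value the tuple consisting of a fresh uniform $\omega_u$, its block in $\Pi_u$ and the values of its parents. From its parents and its own block, a node $v\in V$ can then read off $z_{\mathrm{pa}(v)}$, $\omega_{\Lambda(v)}$ and its block in $\Pi_v^*$. Let it apply $g_v$. ∎

### A.2 Proof of Lemma 3.3

Covers with centers outside $\mathcal F_C$ suffice, at the cost of doubling the radius.

**(a)** We use Maurey's sampling argument. As in (2), every $F\in\mathcal F_C$ is a convex combination of a fixed set of at most $2^{|V|N\rho_D}$ sign functions. The average of $k$ independent draws from this combination has expected squared distance at most $1/k$ from $F$. So these averages form a $k^{-1/2}$-cover, and there are at most $2^{k|V|N\rho_D}$ of them.

**(b)** For $0\le j<\ell$, let $C_j$ be the set of nodes of $C$ at bidirected distance $j$, within $C$, from the site-varying nodes of $C$. Let $C_\ell$ contain the remaining nodes. Empty layers are allowed. All site-varying nodes of $C$ lie in $C_0$, and all time-varying ones lie in $C_\ell$.

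The nodes that see a given noise $\omega_u$ are pairwise joined by bidirected edges. They therefore lie in at most two consecutive layers. Let $\zeta_j$ collect the noises seen by both $C_{j-1}$ and $C_j$. Integrating out all other noises, we can write any $F\in\mathcal F_C$ as

$$F(s,t)=\int k_0(s,\zeta_1)\,k_1(\zeta_1,\zeta_2)\cdots k_\ell(\zeta_\ell,t)\,d\zeta_1\cdots d\zeta_\ell,\qquad |k_j|\le1 .$$

Give sites and times the uniform probability measures. Then $F$ is a product of $\ell+1$ integral operators of Hilbert–Schmidt norm at most $1$. Each factor has singular values $\sigma_k\le k^{-1/2}$. The inequality $\sigma_{k+k'-1}(AB)\le\sigma_k(A)\sigma_{k'}(B)$ gives

$$\sigma_k(F)\le K\,k^{-(\ell+1)/2}.$$

Split the singular value decomposition as $F=\sum_{j\ge0}F_j$, where $F_j$ contains the indices $2^j\le k<2^{j+1}$. Then $F_j$ has rank at most $2^j$, and $\|F_j\|_2\le K2^{-j\ell/2}$. Let $j_0\ge0$ be least with $2^{-j_0\ell/2}\le\varepsilon$. The terms with $j>j_0$ have total norm at most $K\varepsilon$.

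For $0<\eta\le1$, the matrices of rank at most $r$ in the unit ball have an $\eta$-cover of logarithmic size at most $K(m+n)r\log(K/\eta)$ [24, Lemma 3.1]. For each $j\le j_0$, cover the possible $F_j$ to accuracy $2^{j-j_0}\varepsilon$. This gives a $K\varepsilon$-cover of $\mathcal F_C$ of logarithmic size at most

$$K(m+n)\sum_{j\le j_0}2^j(1+j_0-j)\le K(m+n)2^{j_0}\le K(m+n)\varepsilon^{-2/\ell}.$$

Rescaling $\varepsilon$ finishes the proof. ∎

### A.3 Proof of Lemma 3.5

An *instance* consists of a design, a model in normal form, a map $\hat p$ and a compatible seminorm. Let $F$ be a function on $J$ that is defined in each instance. Call $F$ *negligible* if, for every continuous $\psi$ on $\mathcal S_\delta$, there are a finite set $\Phi$ and a constant $K_\psi$ such that

$$\|\psi(\hat p)F\|\le K_\psi\,\mathrm{cal}_\Phi\quad\text{in all instances.}$$

Write $F\equiv F'$ if $F-F'$ is negligible. By definition, $P(z)\equiv\hat p(z)$. We use three rules.

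- (R1) Negligibility is preserved by sums, and by multiplication with a fixed continuous function of $\hat p$. This is immediate.
- (R2) It is preserved by multiplication with $Q[S](z)$ for $S\subset T$. This follows from (2) and (N1).
- (R3) If $|F|\le KF'$ pointwise and $F'\equiv0$, then $F\equiv0$. Indeed $|\psi(\hat p)F|\le K\|\psi\|_\infty F'$, and (N2) applies.

Call $S\subset V$ *recovered* if there are strictly positive continuous functions $\hat Q_S(z;\cdot)$ on $\mathcal S_\delta$ with $Q[S](z)\equiv\hat Q_S(z;\hat p)$ for all $z$. The sets $\emptyset$ and $V$ are recovered. By (T1) and (R1), so is every ancestral subset of a recovered set.

**Step 1: Division.** Let $S=S_0\sqcup S_1$ be recovered, with $S_1\subset T$ and no bidirected edge between $S_0$ and $S_1$. We show that $S_0$ is recovered if and only if $S_1$ is.

Fix $z$, and put $\alpha=Q[S_0](z)$, $\beta=Q[S_1](z)$ and $\hat\gamma=\hat Q_S(z;\hat p)$. By (T2), $\alpha\beta\equiv\hat\gamma$.

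Suppose that $S_0$ is recovered, with $\alpha\equiv\hat\alpha$. By (R2), $\hat\alpha\beta\equiv\alpha\beta\equiv\hat\gamma$. By (R1), $\beta\equiv\hat\gamma/\hat\alpha$.

Suppose that $S_1$ is recovered, with $\beta\equiv\hat\beta$. Put

$$e=1-\beta/\hat\beta,\qquad d=\alpha-\hat\gamma/\hat\beta .$$

By (R1), $e\equiv0$. By (R1) and (R2), multiplication with $e$ preserves negligibility. In particular $e^2\equiv0$. Moreover,

$$d\beta=(\alpha\beta-\hat\gamma)+\hat\gamma e\equiv0 .$$

Since $\beta/\hat\beta=1-e$, we have the identity

$$d=\frac{1+e}{\hat\beta}\,(d\beta)+d\,e^2 .$$

The first term is negligible. Also $|d|\le K$, because $0\le\alpha\le1$ and $\mathcal S_\delta$ is compact. So the second term is negligible by (R3). Hence $\alpha\equiv\hat\gamma/\hat\beta$.

**Step 2: Splitting.** Under the hypotheses of Step 1, both $S_0$ and $S_1$ are recovered.

Let $S^k$ consist of the first $k$ nodes of $S$ in a topological order. Each $S^k$ is ancestral in $G[S]$, hence recovered. We show by induction that $S_0\cap S^k$ and $S_1\cap S^k$ are recovered. For $k=0$ both are empty. In passing from $k-1$ to $k$, one of them is unchanged. Step 1, applied to $S^k$, then recovers the other.

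**Step 3: Conclusion.** Let $S$ be a minimal recovered set containing $C$. The ancestors of $C$ in $G[S]$ form a recovered set, so they are all of $S$.

Let $S'$ be the c-component of $G^W[S]$ containing $C$. The set $W\cap S$ is a bidirected clique in $G^W$, so one of $S'$ and $S\setminus S'$ is contained in $T$. By Step 2, $S'$ is recovered, and therefore $S'=S$.

If $S\ne C$, then $C$ and $S$ form a hedge, contrary to admissibility. So $C$ is recovered, and $\psi=1$ gives the claim. ∎

## B Details on Extraction

### B.1 Proof of Lemma 4.2

Rescale so that $|\varphi|\le1$ for all $\varphi\in\Phi$. Let $Z_i$ be the observed configuration of cell $i$. For each triple $(\tau,\varphi,z)$ with $\tau\in\mathcal T$, put

$$\xi_i=M_i\,\tau(i)\,\varphi(\hat p_i)\big(\mathbf 1[Z_i=z]-\hat p_i(z)\big),$$

and define

$$\Psi_i=\sum_{(\tau,\varphi,z)}\exp\sum_{j\le i}\Big(\lambda\xi_j-\frac{\lambda^2\tau(j)^2}{8}\Big).$$

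Fix the data before cell $i$. Let $\Gamma(p)$ be the vector whose entry at $z'$ is the value of $\Psi_i$ when $\hat p_i=p$ and $Z_i=z'$. It is continuous in $p$. If $z'$ is drawn from $p$, then each $\xi_i$ is centered and ranges over an interval of length at most $|\tau(i)|$. Hoeffding's lemma gives $\Gamma(p)\cdot p\le\Psi_{i-1}$.

By Brouwer's theorem, the map $p\mapsto\mathrm{proj}_{\mathcal S_\delta}(p+\Gamma(p))$ has a fixed point. Take it as $\hat p_i$. There are finitely many histories, so no question of measurability arises. The variational characterization of the projection gives

$$\Gamma(\hat p_i)\cdot p\le\Gamma(\hat p_i)\cdot\hat p_i\le\Psi_{i-1}\qquad\text{for all }p\in\mathcal S_\delta .$$

The conditional law of $Z_i$ lies in $\mathcal S_\delta$. Hence $\Psi$ is a supermartingale under every model.

We have $\log\Psi_0\le KN\lambda^2$ and $\sum_i\tau(i)^2=N$. By Markov's inequality, with probability at least $1-e^{-u}$, all triples satisfy

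$$\frac1N\sum_i\xi_i\le\frac\lambda8+\frac{\log\Psi_0+u}{N\lambda}\le K\lambda(1+u).$$

Since $\mathcal T=-\mathcal T$, this also bounds the absolute value.

Now put $\xi_i'=M_i\tau(i)\varphi(\hat p_i)(\mathbf 1[Z_i=z]-P_i(z))$. These are martingale differences. By Hoeffding's lemma, the potential built from them is also a supermartingale, so they obey the same bound. Finally,

$$\xi_i-\xi'_i=M_i\,\tau(i)\,\varphi(\hat p_i)\big(P_i(z)-\hat p_i(z)\big).$$

Integrating the two tail bounds proves the claim. ∎

### B.2 Proof of Lemma 4.3

If $O=\emptyset$, take $M'=1$. Otherwise, list all observed variables in their order of generation. By positivity, each takes every value with conditional probability at least $\delta$, given the earlier ones. They can therefore be generated from independent uniforms, one per variable, such that a uniform in $((a-1)\delta,a\delta]$ forces the value $a$.

Let $M_i'$ indicate that the uniforms of the outer variables of cell $i$ force the value $o$. Then $M'_i\le M_i$ and $\mathbb EM_i'=\mu$.

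Fix $\tau\in\mathcal T$. Changing one uniform changes $\sum_i\tau(i)M_i'$ by at most the sum of $|\tau(i)|$ over the cells wired to that variable. By Cauchy–Schwarz, the squares of these bounds sum to at most $\kappa|O|N$. McDiarmid's inequality gives

$$\mathbb P\big(\langle M'-\mu,\tau\rangle>u\big)\le\exp\Big(-\frac{2Nu^2}{\kappa|O|}\Big).$$

Take a union bound over $\mathcal T$ and integrate. ∎

### B.3 Proof of Theorem 1

Let $\eta\ge0$. Choose $\mathcal G$ so that $\Delta/\|\Delta\|_2$ is within distance $\mu/4$ of $\mathcal G$ whenever $\Delta\in\mathcal F_C-\mathcal F_C$ and $\|\Delta\|_2>\eta$.

Run the forecaster of Lemma 4.2. Choose $\hat F\in\mathcal F_C$ to minimize $\|M(\hat F-\hat Q_C(z;\hat p))\|_{\mathcal G}$ up to an additive $\lambda$, and put $\Delta=\hat F-Q[C](z)$. The true kernel is a competitor in this minimization. So Lemma 3.5, applied to the seminorm $\|M\,\cdot\,\|_{\mathcal G}$, and Lemma 4.2 give

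$$\mathbb E\|M\Delta\|^2_{\mathcal G}\le K\lambda^2 .$$

Put $w=M-M'+\mu$, so that $\mu\le w\le2$. Since $\Delta\in2\mathcal A$, property (N1) gives $\|(M'-\mu)\Delta\|_{\mathcal G}\le2\|M'-\mu\|_{\mathcal G}$. With Lemma 4.3 we obtain

$$\mathbb E\|w\Delta\|_{\mathcal G}^2\le K\lambda^2 .$$

If $\|\Delta\|_2>\eta$, then the choice of $\mathcal G$ gives

$$\mu\|\Delta\|_2\le\Big\langle w\Delta,\frac{\Delta}{\|\Delta\|_2}\Big\rangle\le\|w\Delta\|_{\mathcal G}+\frac\mu2\|\Delta\|_2 .$$

Therefore

$$\mathbb E\|\Delta\|_2^2\le\eta^2+K\Big(\rho_T+\frac{\log|\mathcal G|}N\Big).$$

For the first claim, take a smallest $\varepsilon$-net of $\mathcal F_C$. Let $\mathcal G$ consist of its normalized nonzero differences and the constant $1$, so that $\log|\mathcal G|\le2E_C(\varepsilon)$. Every $\Delta$ is within $2\varepsilon$ of a difference $\Delta'$ of net points, and the normalizations of $\Delta$ and $\Delta'$ are within $4\varepsilon/\|\Delta\|_2$ of each other. So $\eta=16\varepsilon/\mu$ works.

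For the second claim, take $\eta=0$ and a $\mu/4$-net of the unit sphere of the linear space. Then $\log|\mathcal G|\le Kd$. ∎

## C Details on Queries

### C.1 Parity Models

We specify models in normal form, as Lemma 3.1 allows. All of them ignore the outer nodes and have uniform initial variables, so their cells are independent.

Fix a surjection from $\{1,\dots,q\}$ onto $\{\pm1\}^2$. Each $v\in V$ generates two signs $(A_v,B_v)$ and outputs a uniformly chosen letter encoding them. Write $A_S=\prod_{v\in S}A_v$, and likewise $B_S$.

**The first signs.** Let $S\subset V$ have a spanning tree of bidirected edges. One uniform noise can be split into several independent ones. So the endpoints of each tree edge $e$ can share a uniform sign $\chi_e$, independent of all other randomness.

For $v\in S$, let $A_v$ have conditional mean $h_v\prod_{e\ni v}\chi_e$, where $|h_v|\le\frac12$. Here $h_v$ may depend on the first signs of $\mathrm{pa}(v)\cap V$, on the other noises seen by $v$, and on its block in $\Pi^*_v$. For $v\notin S$, let $A_v$ be uniform.

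Every nonempty proper subset of $S$ has a tree edge leaving it. Expanding the product in $Q[S']$ and averaging over $\chi$ therefore shows that the first signs have the kernel

$$Q[S']=\begin{cases}2^{-|S'|}\big(1+A_S\,\mathbb E\prod_{v\in S}h_v\big)&\text{if }S\subset S',\\[2pt] 2^{-|S'|}&\text{otherwise.}\end{cases}\tag{3}$$

**The second signs.** Fix a c-component $C$ of $G[D]$. For each $w\in D\setminus Y$, choose a child $d(w)\in D$. For $v\in D$, put

$$B_v=\nu_v\,A_v^{\mathbf 1[v\in C]}\prod_{w:\,d(w)=v}B_w,$$

where the $\nu_v$ are independent signs of mean $\frac12$. Outside $D$, let $B_v$ be uniform. Multiplying over $v\in D$ gives $B_Y=A_C\prod_{v\in D}\nu_v$. Hence

$$\mathbb E_i[B_Y\mid\mathrm{do}(x)]=2^{-|D|}\,\mathbb E_i[A_C\mid\mathrm{do}(x)].\tag{4}$$

The left side is a fixed linear functional of $\theta_i$. Given $C$, the data are a fixed randomization of the first signs. All kernels $g_v$ are at least $1/(16q)$, so Assumption 2.4 holds.

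**Lemma C.1 (Reduction from Regression).** *Let $C$ be a c-component of $G[D]$. Then $R$ is at least $c$ times the minimax risk, in $\|\cdot\|_2^2$, of estimating $F\in\mathcal F_C$ from independent signs with means $2^{-|C|}F(i)$, $i\in J$. The same holds for the risk in a single cell.*

*Proof.* Take $S=C$, and halve the functions $h_v$ representing $F$. By (3), the signs $A_C$ of the cells are sufficient for the data. They have mean $2^{-|C|}F(i)$ both observationally and under $\mathrm{do}(x)$. By (4), $F(i)$ is a fixed linear functional of $\theta_i$. ∎

In this regression problem all means lie in $[-\frac12,\frac12]$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence in each cell gives

$$\mathrm{KL}(F,F')\le N\|F-F'\|_2^2 .\tag{5}$$

Below we use Fano's inequality and Assouad's lemma, together with the following fact: if two laws have divergence at most $\alpha$, then the two error probabilities of any test between them sum to at least $e^{-\alpha}/2$ [25, Ch. 2].

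### C.2 Proof of Theorem 2

**Upper bounds.** Insert the estimates of Theorem 1 into (1). This is a fixed polynomial, so it is Lipschitz when its arguments lie in $[-1,1]$. The bound on $\varepsilon_*^2$ is Lemma 3.3(a) with $\varepsilon=\rho_D^{1/4}$.

**The term $\rho_D$.** Let $v\in C\subset D$, and take

$$F=\sum_{b\in\Pi_v^*}\sigma_b\,|b|^{-1/2}\,\mathbf 1_b\in\mathcal F_C$$

with independent uniform signs $\sigma_b$. Only the data in $b$ depend on $\sigma_b$. By (5), their two possible laws have divergence at most $4$. So the expected posterior variance of $\sigma_b$ is at least $c$, and each block contributes at least $c/N$ to the Bayes risk. Thus $R\ge c\rho_v$. In particular $R\ge c/N$.

**The entropy term.** Let $C$ attain the maximum defining $\varepsilon_*$, and put $\varepsilon_0=\varepsilon_*/2$. Then $E_C(\varepsilon_0)\ge N\varepsilon_0^2$. Since $R\ge c/N$, we may assume that $N\varepsilon_0^2/\log N$ exceeds a large constant. Then there are at most $K_1\log N$ dyadic scales between $\varepsilon_0$ and the diameter $2$ of $\mathcal F_C$, for an absolute constant $K_1\ge2$.

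A net at scale $2^{j+1}\varepsilon_0$ is refined to one at scale $2^j\varepsilon_0$ by taking a maximal separated subset of each ball. So for some $j\ge0$, the class $\mathcal F_C$ contains a $2^j\varepsilon_0$-separated set of diameter at most $2^{j+2}\varepsilon_0$ and logarithmic size at least

$$h=\frac{N\varepsilon_0^2}{K_1\log N}\ge4 .$$

The class is closed under multiplication by numbers in $[0,1]$. Shrink this set so that the separation scale $2^j\varepsilon_0$ becomes $\eta$, where $64N\eta^2=h$. By (5), all divergences within it are at most $h/4$. Fano's inequality gives a probability of error of at least $\frac12$. Hence $R\ge c\eta^2\ge c\varepsilon_*^2/\log N$. ∎

### C.3 Proof of Theorem 3

If $W$ is admissible, then $D\subset V\setminus W$, and Theorem 2 gives the upper bound. If $W\cap D\ne\emptyset$, then $\rho_D=1$, and Theorem 2 gives $R\ge c$.

It remains to treat a hedge $C\subsetneq S$ in $G^W$ when $W\cap D=\emptyset$. Since $G^W[D]=G[D]$ and $C$ is a c-component of this graph, $S\not\subset D$. We construct two hypotheses, using the same second signs in both.

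The first hypothesis is a random model. Take a bidirected spanning tree of $G^W[S]$. A tree edge that is not in $G$ joins two wild nodes. For such an edge, draw its sign $\chi_e$ in advance, independently for each cell, and write it into the two kernels. This is allowed because wild kernels may depend on the cell arbitrarily.

For each $w\in S\setminus C$, choose a child $d'(w)\in S$, and put

$$h_v=\tfrac12\prod_{w:\,d'(w)=v}A_w\qquad(v\in S).$$

Then $A_S\prod_vh_v=2^{-|S|}A_C$. After averaging over the random model, (3) shows that the first signs of the cells are IID with law

$$2^{-|V|}\big(1+2^{-|S|}A_C\big).\tag{6}$$

The kernel $Q[D]$ involves no wild node, so it does not depend on the signs drawn in advance. By (3) and $S\not\subset D$, it is uniform on the first signs. So the functional (4) vanishes in every cell of every model drawn.

The second hypothesis is a single model. Use a spanning tree of $C$ and the constants $h_v=2^{-|S|/|C|}\le\frac12$. The first signs are again IID with law (6), but now (4) equals $2^{-|D|-|S|}$ in every cell.

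The data have the same law under both hypotheses, and the targets differ by a constant in every cell. Hence $R\ge c$. ∎

### C.4 Proof of Theorem 4

**Upper bounds.** Let $W$ be the set of wild nodes. Then $\rho_{V\setminus W}\le1/\min(m,n)$. For $\ell<\infty$, Lemma 3.3(b) gives

$$\varepsilon_*^2\le\inf_{0<\varepsilon\le1}\Big\{\varepsilon^2+\frac{K\varepsilon^{-2/\ell}}{\min(m,n)}\Big\}\le K\min(m,n)^{-\ell/(\ell+1)},$$

and Theorem 2 applies.

For $\ell=\infty$, each $\mathcal F_C$ consists of functions of the site only or of the time only. Apply Theorem 1 with $d\le\max(m,n)$, and insert the estimates into (1). The matching lower bound in the stated case is $R\ge c\rho_D$.

**Lower bound for $\ell<\infty$.** We use Lemma C.1. By symmetry, assume $n\le m$. Take a path $v_0\leftrightarrow\dots\leftrightarrow v_\ell$ in $G[D]$ with $v_0$ site-varying and $v_\ell$ time-varying. Let $C$ be the c-component containing it.

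Let $r$ be the largest power of two with $r^{\ell+1}\le n$, and let $\mathsf H$ be an $r\times r$ Hadamard matrix indexed by $\mathbb Z_r$. For $1\le j\le\ell$, let $v_{j-1}$ and $v_j$ share an independent uniform variable $\zeta_j\in\mathbb Z_r$. Put $\zeta_{\ell+1}=t\bmod r$. For $\sigma\in\{\pm1\}^{m\times r}$, choose in Definition 3.2

$$h_{v_0}=\sigma(s,\zeta_1),\qquad h_{v_j}=\mathsf H(\zeta_j,\zeta_{j+1})\quad(1\le j\le\ell),$$

and $h_v=1$ for the other nodes of $C$. This gives the element

$$F_\sigma(s,t)=r^{-\ell}(\sigma\mathsf H^\ell)(s,t\bmod r)=r^{-\ell/2}(\sigma U)(s,t\bmod r)$$

of $\mathcal F_C$, where $U=(\mathsf H/\sqrt r)^\ell$ is orthogonal.

Each residue occurs between $n/(2r)$ and $2n/r$ times. Writing $d_H$ for Hamming distance, we obtain

$$\frac{2n}{r^{\ell+1}}\,d_H(\sigma,\sigma')\ \le\ N\|F_\sigma-F_{\sigma'}\|_2^2\ \le\ \frac{8n}{r^{\ell+1}}\,d_H(\sigma,\sigma').\tag{7}$$

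Since $1\le n/r^{\ell+1}<2^{\ell+1}$, (5) shows that flipping one sign of $\sigma$ gives a divergence of at most $K$. By Assouad's lemma, every estimator $\hat\sigma$ has $\max_\sigma\mathbb E\,d_H(\hat\sigma,\sigma)\ge c\,mr$.

Given an estimator $\hat F$, let $F_{\hat\sigma}$ be the member of the family nearest to it. Then $\|\hat F-F_\sigma\|_2\ge\frac12\|F_{\hat\sigma}-F_\sigma\|_2$. With (7) and Lemma C.1,

$$R\ge c\,\frac{mr}{N}=c\,\frac rn\ge c\,n^{-\ell/(\ell+1)} .\qquad∎$$

### C.5 Proof of Proposition 5.1

Let $b$ be the intersection of the blocks containing $i$ in the partitions $\Pi_v^*$, $v\in C$, so that $|b|=k$. Its indicator is the product of the indicators of these blocks. Hence $F_\pm=\pm k^{-1/2}\mathbf 1_b$ belong to $\mathcal F_C$. By (5) their divergence is at most $4$, and they differ by $2k^{-1/2}$ in cell $i$. The two-point bound and Lemma C.1 give the claim. ∎
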